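# Monotone Minty and Stampacchia Vector Variational Inequalities over General Cones: Generic Equivalence up to Closure and Hölder Stability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Vector Variational Inequalities on a closed convex set $K\subseteq\mathbb R^n$, ordered by any closed, convex and pointed cone $C\subseteq\mathbb R^\ell$ with nonempty interior, and defined by a continuous $C$–monotone operator. For all constant perturbations of the operator outside a set of Hausdorff dimension at most $\ell n-1$, the Minty, Stampacchia, proper and weak solution sets have the same closure. If the operator is paramonotone, the Minty solution set is then exactly the closure of the Stampacchia one. Moreover, for compact $K$ and almost every constant perturbation, the solution sets are Hölder stable with every exponent smaller than $1/(3\ell)$. The proofs rest on a covering theorem of Ewald–Larman–Rogers type for $C$–monotone sets.

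**Key Words.** Vector Variational Inequalities, Minty Variational Inequality, monotone operators, genericity, Hölder stability, gap functions.

## 1 Introduction

For a continuous monotone operator on a closed convex set, the scalar Variational Inequalities of Minty and of Stampacchia have the same solutions. The vector versions, due to Giannessi [7, 8], consist in finding $y\in K$ such that, respectively,

$$F(x)(y-x)\notin C\setminus\{0\},\quad\forall x\in K, \tag{MVVI}$$

$$F(y)(y-x)\notin C\setminus\{0\},\quad\forall x\in K, \tag{VVI}$$

where $F:K\to\mathbb R^{\ell\times n}$. They need not be equivalent, even for a monotone affine operator on an interval [8]. The difference matters in Vector Optimization: for differentiable convex objectives, it is $MVVI$ that characterizes the Pareto solutions [8] (see [20, 4] for extensions). Mastroeni [15] recovered the equivalence for $C=\mathbb R^\ell_+$ at the points where a regularity condition of Maeda's type [14] holds. He also constructed a gap function for $MVVI$ under concavity and regularity assumptions. However, the failure of the equivalence can persist under all small constant perturbations of $F$ (Example 1).

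We determine what holds for a typical problem. Let $F$ be continuous and $C$–monotone, and put $F_A(x):=F(x)-A$ for $A\in\mathbb R^{\ell\times n}$. The main results are the following.

* Outside a set of matrices $A$ of Hausdorff dimension at most $\ell n-1$, the Minty, Stampacchia, proper and weak solution sets of $F_A$ have the same closure. If $F$ is also paramonotone, *the Minty solutions are exactly the limits of Stampacchia solutions* (Theorem 2). For the first assertion, the bound $\ell n-1$ is sharp for every cone with $\ell\ge2$.
* If $K$ is compact and $\gamma<1/(3\ell)$, then for almost every $A$ a continuous $C$–monotone operator within a small distance $\varepsilon$ of $F_A$ has solution sets within $\varepsilon^\gamma$ of those of $F_A$ (Theorem 3). The exponent does not depend on $n$, $K$, $F$ or the shape of $C$.

Neither $K$ nor $C$ has to be polyhedral or smooth, so the Lorentz and semidefinite orders are included. The operator need not be Lipschitz, strictly monotone or a Jacobian.

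The density of the proper solutions is a property of Arrow–Barankin–Blackwell type [1], obtained here in the space of the variables and without an objective function. Lee, Kim, Lee and Yen [13] studied scalarization, and the structure and sensitivity of the solution sets under strong monotonicity. Generic linear perturbations of smooth strongly convex problems are treated in [9, 11] by transversality, which is not available for our data.

The closest results come from convex geometry. Ewald, Larman and Rogers [5] and Zalgaller [21] proved that almost no subspace of a given dimension is parallel to a supporting flat that touches a given convex body along a segment. See [19, Sect. 2.3], which also treats pairs of bodies. Fu, Pokorný and Rataj [6] bounded the Minkowski content of the set of pairs formed by the direction of a boundary segment and a normal vector. Our Theorem 1 is a counterpart of their estimate for $C$–monotone sets, with an arbitrarily small loss in the exponent. It has to deal with two new features: a monotone operator may have a skew-symmetric part, and the multiplier may range over a continuum of faces of the polar cone.

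Sect. 2 introduces the solution sets and a regularity condition. Sect. 3 contains the covering theorem, from which the main results are derived in Sect. 4. Sect. 5 gives applications to gap functions and optimality conditions.

The following notation and assumptions are used throughout. The set $K\subseteq\mathbb R^n$ is nonempty, closed and convex, and $N_K(y)$ is its normal cone at $y$. The cone $C\subseteq\mathbb R^\ell$ is closed, convex and pointed, with $\operatorname{int}C\ne\emptyset$, and $C^*$ is its positive polar. We fix $u\in\operatorname{int}C$ and $e\in\operatorname{int}C^*$, and define the compact set
$$\Delta:=\{\mu\in C^*:\langle\mu,u\rangle=1\}.$$
For a matrix $Q$ with rows $Q_i$ we write $\mu Q:=\sum_i\mu_iQ_i$. Euclidean norms of vectors and matrices are denoted by $|\cdot|$, and closed unit balls by $B$. A *body* is a compact convex set with nonempty interior, symmetric about the origin.

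The operator $F$ is *$C$–monotone* iff
$$(F(x)-F(y))(x-y)\in C,\quad\forall x,y\in K.$$
It is *paramonotone* iff, in addition, for all $\mu\in C^*$ and $x,y\in K$,
$$\langle\mu F(x)-\mu F(y),x-y\rangle=0\quad\Longrightarrow\quad\mu F(x)=\mu F(y).$$

## 2 Solution sets and regularity

Let $G:K\to\mathbb R^{\ell\times n}$ be continuous. We denote by $\mathcal S(G)$ and $\mathcal M(G)$ the solution sets of $VVI$ and $MVVI$ with operator $G$. The scalar problem $VI(\mu G)$ consists in finding $y\in K$ with $-\mu G(y)\in N_K(y)$. The sets of *weak* and of *proper* solutions are
$$\mathcal W(G):=\{y:\ y\text{ solves }VI(\mu G)\text{ for some }\mu\in\Delta\},$$
$$\mathcal P(G):=\{y:\ y\text{ solves }VI(\mu G)\text{ for some }\mu\in\operatorname{int}C^*\}.$$
The following inclusions are standard [8, 13].

**Proposition 1.** We have $\mathcal P(G)\subseteq\mathcal S(G)\subseteq\mathcal W(G)$ and $\mathcal M(G)\subseteq\mathcal W(G)$, and $\mathcal W(G)$ is closed. If $G$ is $C$–monotone, then $\mathcal S(G)\subseteq\mathcal M(G)$.

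**Proof.** Every $\mu\in\operatorname{int}C^*$ is positive on $C\setminus\{0\}$, which gives the first inclusion. If $y\in K\setminus\mathcal W(G)$, the separation theorem gives $x\in K$ with $G(y)(y-x)\in\operatorname{int}C$. Then also $G(x')(y-x')\in\operatorname{int}C$ for $x'\in\,]y,x]$ close to $y$. Hence $y\notin\mathcal S(G)\cup\mathcal M(G)$. The set $\mathcal W(G)$ is closed because $\Delta$ is compact. The last assertion follows from the pointedness of $C$ and the identity
$$G(y)(y-x)=G(x)(y-x)+(G(y)-G(x))(y-x). \tag{2.1}$$
□

**Definition 1.** The operator $G$ is *regular* iff there is no $\mu\in\Delta$ for which $VI(\mu G)$ has two distinct solutions $x,y$ with $G(y)(y-x)\in C$.

We will see that, for monotone operators, regularity implies the equivalence up to closure. The main task is to show that it rarely fails.

## 3 A covering theorem for $C$–monotone sets

Let $\rho\ge1$, and let $\mathcal G\subseteq\mathbb R^n\times\mathbb R^{\ell\times n}$ be contained in $\rho B$ and *$C$–monotone*, that is,
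$$(Q'-Q)(z'-z)\in C,\quad\forall (z,Q),(z',Q')\in\mathcal G.$$

Fix $\eta\in\,]0,1]$. A *chord* $a$ consists of a multiplier $\mu_a\in C^*\cap\rho B$ and two *endpoints*
$$\xi_a=(z_a,Q_a)\in\mathcal G,\qquad \xi_a+k_a\in\mathcal G,\qquad k_a=(d_a,R_a),$$
such that $|\mu_aR_a|\le2\eta^2$. Let $\Lambda_\eta$ be the set of all points
$$\big(\mu_a,\ \mu_aQ_a,\ t\,d_a,\ t(Q_ad_a+c)\big)\in\mathbb R^{2(n+\ell)},$$
where $a$ is a chord, $t\in[0,1]$, and $c\in C\cap\rho B$ satisfies $\langle\mu_a,c\rangle\le\eta^2$.

**Theorem 1.** For every $\theta>0$, the set $\Lambda_\eta$ can be covered by $O(\eta^{-n-\ell-\theta})$ balls of radius $\eta$. The constant depends only on $n$, $C$, $\rho$ and $\theta$.

The proof needs three lemmas. The first is a standard packing argument.

**Lemma 1.** Suppose that a body $E(x)$ is given for each $x$ in a set $\mathcal O\subseteq\mathbb R^m$, and that, for some $t>0$ and $L\ge1$,
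$$x\in\mathcal O,\quad x'\in x+tE(x)\quad\Longrightarrow\quad x'\in\mathcal O,\quad L^{-1}E(x)\subseteq E(x')\subseteq LE(x).$$
Let $X\subseteq\mathcal O$ be a bounded set on which the diameters of the bodies are bounded and their volumes are bounded away from zero. Put $s:=t/(1+L^2)$. Then there are finitely many $x_\alpha\in X$ such that the sets $x_\alpha+sE(x_\alpha)$ are disjoint and the sets $x_\alpha+tE(x_\alpha)$ cover $X$.

**Proof.** Take a maximal disjoint family, which is finite by comparison of volumes. For $x\in X$, the set $x+sE(x)$ meets some $x_\alpha+sE(x_\alpha)$. Hence $E(x)\subseteq L^2E(x_\alpha)$ and $x\in x_\alpha+s(1+L^2)E(x_\alpha)$. □

The second lemma adapts to monotone maps the covering by Macbeath regions used in [5]. Its averaging step is in the spirit of the transportation formula of [3].

**Lemma 2.** Let $f:\mathbb R^n\to\mathbb R^n$ be monotone and nonexpansive, and put $D(w,w'):=\langle f(w)-f(w'),w-w'\rangle$. Let $\varepsilon>0$, and let $U\supseteq\sqrt\varepsilon B$ be a body. Consider a family of pairs $(w^-,w^+)$ with $D(w^-,w^+)\le\varepsilon$, all lying in one translate of $U$.

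The family can be split into finitely many classes, with bodies $U_\alpha\supseteq\frac12\sqrt\varepsilon B$, so that
$$\sum_\alpha\operatorname{vol}U_\alpha\le c_n\operatorname{vol}U,$$
where $c_n$ depends only on $n$, and any two points $x,x'$ taken from pairs of the class $\alpha$ satisfy
$$x-x'\in49\,U_\alpha,\qquad D(x,x')\le82\,\varepsilon.$$

**Proof.** For two pairs $w\pm h$ and $w'\pm h'$, let $p$ and $p'$ be the respective averages of the two values of $f$. Expanding, we find
$$\sum_{\pm,\pm}D(w\pm h,w'\pm h')=4\langle p-p',w-w'\rangle+D(w+h,w-h)+D(w'+h',w'-h'). \tag{3.1}$$
The four terms on the left are nonnegative. Define
$$Z(w):=\{h\in U:\ D(w+h,w-h)\le\varepsilon\},\qquad E(w):=\operatorname{conv}Z(w).$$
Then $\frac12\sqrt\varepsilon B\subseteq E(w)\subseteq U$. We claim that
$$D(x,x')\le6\varepsilon,\quad\forall x,x'\in w+\tfrac12E(w). \tag{3.2}$$

We may suppose $w=0$ and $f(0)=0$. Let $h=\sum t_jh_j$ be a convex combination of points of $Z(0)$. Put $\bar p:=\sum t_jf(h_j)$ and $\sigma:=\sum t_j\langle f(h_j),h_j\rangle$, so that $\sigma\le\varepsilon/2$. By (3.1), $D(h_i,h_j)\le2\varepsilon$, and therefore
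$$\langle\bar p,h\rangle=\sigma-\tfrac12\sum_{i,j}t_it_jD(h_i,h_j)\ge\sigma-\varepsilon.$$
The inequality $\sum t_jD(h_j,h/2)\ge0$ now gives
$$\langle f(h/2),h\rangle\le2\sigma-\langle\bar p,h\rangle\le3\varepsilon/2.$$
Adding the same inequality for $-h$, we get $D(h/2,-h/2)\le3\varepsilon$. Then (3.2) follows from (3.1).

By monotonicity, $D(w'+th,w'-th)\le tD(w'+h,w'-h)$ for $t\in[0,1]$. So (3.2) shows that $E(w)\subseteq24E(w')$ whenever $w'\in w+\frac14E(w)$. If $w'\in w+\frac1{96}E(w)$, it follows that $w\in w'+\frac14E(w')$, and hence also $E(w')\subseteq24E(w)$.

Apply Lemma 1, with $t=1/96$ and $L=24$, to the set of the midpoints of the pairs. Call the centres $w_\alpha$ and put $U_\alpha:=E(w_\alpha)$. The disjoint sets of Lemma 1 lie in a translate of $2U$, which gives the bound on the volumes. Assign each pair $w\pm h$ to an index $\alpha$ with $w\in w_\alpha+\frac1{96}U_\alpha$. Then $h\in Z(w)\subseteq24U_\alpha$, which gives the assertion on $x-x'$.

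Finally, let $v\in\frac14U_\alpha$. Averaging the two inequalities $D(w\pm h,w+v)\ge0$ gives $\langle p-f(w+v),v\rangle\le\varepsilon/4$. By (3.2), $\langle p-f(w),v\rangle\le7\varepsilon$. For two pairs of the class we have $w-w'\in\frac14U_\alpha$, and so
$$\langle p-p',w-w'\rangle\le D(w,w')+14\varepsilon\le20\varepsilon.$$
Now (3.1) gives the bound $82\varepsilon$. □

We will partition the chords at a finite sequence of scales. For $k=(d,R)$ and $k'=(d',R')$, define the $\mathbb R^\ell$–valued forms
$$q(k):=Rd,\qquad b(k,k'):=Rd'+R'd,\qquad\omega(k,k'):=Rd'-R'd.$$
Let $\kappa\ge1$ be the ratio between consecutive scales. The constants implicit in $O(\cdot)$, $\lesssim$ and $\gtrsim$ never depend on $\eta$, $\kappa$ or the scale. For $\mu,\mu'\in C^*$, we write $\mu\asymp\mu'$ iff $L\mu-\mu'$ and $L\mu'-\mu$ belong to $C^*$ for some $L=O(1)$.

**Definition 2.** A *cell of scale* $\lambda\in[\eta,1]$ is a set of chords, together with a vector $\mu_0\in C^*\cap\rho B$ and bodies $U\subseteq\mathbb R^n$, $V\subseteq\mathbb R^\ell$, satisfying the following conditions.

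i) For every chord $a$ of the cell, $|\mu_a-\mu_0|\lesssim\lambda$ and $\mu_a+\lambda^2e\asymp\mu_0+\lambda^2e$.

ii) For any two endpoints $(z,Q)$, $(z',Q')$ of chords of the cell,
$$z-z'\in O(1)U,\qquad|\mu_0(Q-Q')|\lesssim\lambda,\qquad\langle\mu_0,(Q-Q')(z-z')\rangle\lesssim\lambda^2.$$

iii) For any two chords $a,a'$ of the cell, $\omega(k_a,k_{a'})\in O(1)V$.

iv) $\lambda B\subseteq U$, $\kappa^2\lambda B\subseteq V$ and $\kappa^2\Gamma\subseteq V$, where
$$\Gamma:=\{c\in C:\ \langle\mu_0+\lambda^2e,c\rangle\le\lambda^2\}.$$

The *weight* of the cell is $\operatorname{vol}U\cdot\operatorname{vol}V$.

By ii) and $C$–monotonicity, $q(\zeta-\zeta')\in O(1)\Gamma$ for any two endpoints $\zeta,\zeta'$ in a cell. Hence any four of its endpoints satisfy
$$\begin{aligned}b(\zeta_1-\zeta_2,\zeta_3-\zeta_4)&=q(\zeta_1-\zeta_4)+q(\zeta_2-\zeta_3)-q(\zeta_1-\zeta_3)-q(\zeta_2-\zeta_4)\\&\in O(1)(\Gamma-\Gamma).\end{aligned} \tag{3.3}$$
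Since $\omega(k_a,k_{a'})=2R_ad_{a'}-b(k_a,k_{a'})$ and $|\mu_aR_a|\le2\eta^2$, it follows from i) and (3.3) that
$$|\langle\mu_a,\omega(k_a,k_{a'})\rangle|\lesssim\lambda^2 \tag{3.4}$$
for any two chords of the cell.

**Lemma 3.** A cell of scale $\lambda\ge\kappa\eta$ can be partitioned into finitely many cells of scale $\lambda':=\lambda/\kappa$, whose total weight is $O(1)$ times its weight. The new constants depend only on those of the given cell and on $n,C,e,\rho$.

**Proof.** We split the chords first according to their multipliers, and then according to their endpoints.

*1. A family of norms.* Choose a basis $k^1,\dots,k^N$ of the span of the vectors $k_a$ from among these vectors, with the absolute value of its determinant at least half the supremum. By Cramer's rule, the coordinate vector $s_a$ of each $k_a$ satisfies $|s_a|\lesssim1$. For $\mu\in\mathbb R^\ell$, define the Hermitian matrices
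$$H(\mu):=\frac{\sqrt{-1}}{\lambda^2}\Big(\langle\mu,\omega(k^i,k^j)\rangle\Big)_{i,j\le N},\qquad T(\mu):=(I+H(\mu)^2)^{1/2}.$$
If $N=0$, the terms containing these matrices are omitted. By (3.4), $|H(\mu_a)s_a|\lesssim1$. Thus $|T(\mu_a)s_a|\lesssim1$, and
$$|T(\mu_a)^{1/2}s_a|\lesssim1. \tag{3.5}$$

Let $\beta$ be a logarithmically homogeneous self-concordant barrier for $C^*$ [17, Ch. 2]. It is a smooth convex function on $\operatorname{int}C^*$, and the norms $|\tau|_x:=\langle\nabla^2\beta(x)\tau,\tau\rangle^{1/2}$ have the following properties:

* if $|\tau|_x<1$, then $x+\tau\in\operatorname{int}C^*$;
* if $|x'-x|_x\le\frac14$, then $\frac34|\cdot|_x\le|\cdot|_{x'}\le\frac43|\cdot|_x$;
* $-\nabla\beta(x)\in C$ and $\langle-\nabla\beta(x),x\rangle=\vartheta$, a constant.

Write $\hat\mu:=\mu+\lambda'^2e$ and $\mathcal O:=\{\mu:\hat\mu\in\operatorname{int}C^*\}$. For $\mu\in\mathcal O$ put
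$$[\tau]_\mu:=|T(\mu)^{-1/2}H(\tau)T(\mu)^{-1/2}|,\qquad\|\tau\|_\mu^2:=\frac{|\tau|^2}{\lambda'^2}+|\tau|_{\hat\mu}^2+[\tau]_\mu^2.$$
We claim that $\|\tau\|_\mu\le\frac14$ implies $\mu+\tau\in\mathcal O$ and
$$\tfrac12T(\mu)\preceq T(\mu+\tau)\preceq2T(\mu),\qquad\tfrac12\|\cdot\|_\mu\le\|\cdot\|_{\mu+\tau}\le2\|\cdot\|_\mu, \tag{3.6}$$
where $\preceq$ is the semidefinite order.

Indeed, let $T_t:=T(\mu+t\tau)$. Use an orthonormal basis of eigenvectors of $H(\mu+t\tau)$, with eigenvalues $x_i$, and put $p_i:=\sqrt{1+x_i^2}$. Differentiating $T_t^2$ gives
$$(p_i+p_j)(\dot T_t)_{ij}=(x_i+x_j)H(\tau)_{ij}.$$
Hence $|T_t^{-1/2}\dot T_tT_t^{-1/2}|\le[\tau]_{\mu+t\tau}$. As long as $T_t\succeq\frac12T_0$, the right side is at most $2[\tau]_\mu\le\frac12$, and so
$$\exp(-t/2)\,T_0\preceq T_t\preceq\exp(t/2)\,T_0.$$
Since $\exp(1/2)<2$, this continues up to $t=1$. The rest of the claim follows from the properties of $\beta$.

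*2. Splitting the multipliers.* Let $\Omega(\mu)$ be the unit ball of $\|\cdot\|_\mu$. The multipliers of the cell lie in a compact subset of $\mathcal O$. Apply Lemma 1 to them, with $t=1/4$ and $L=2$. We obtain centres $\mu_\alpha$ and ellipsoids $\Omega_\alpha:=\Omega(\mu_\alpha)$ such that the sets $\mu_\alpha+\frac1{20}\Omega_\alpha$ are disjoint. Assign each chord $a$ to a group $\alpha$ with $\mu_a\in\mu_\alpha+\frac14\Omega_\alpha$, and put
$$V_\alpha:=\{v\in\mathbb R^\ell:\ |\langle\tau,v\rangle|\le\lambda^2,\ \forall\tau\in\Omega_\alpha\}.$$

Every $\tau\in\Omega_\alpha$ satisfies $|\tau|\le\lambda'$ and $\hat\mu_\alpha\pm\tau\in C^*$. Therefore i) holds for the group, at scale $\lambda'$ and with centre $\mu_\alpha$. For the same reason, $\kappa^2\lambda'B\subseteq V_\alpha$, and $\kappa^2c\in V_\alpha$ for every $c\in C$ with $\langle\hat\mu_\alpha,c\rangle\le\lambda'^2$. These are the conditions on $V_\alpha$ in iv).

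For $a,a'$ in the group and $\tau\in\Omega_\alpha$, (3.5) and (3.6) give
$$|\langle\tau,\omega(k_a,k_{a'})\rangle|\le\lambda^2[\tau]_{\mu_\alpha}\,|T(\mu_\alpha)^{1/2}s_a|\,|T(\mu_\alpha)^{1/2}s_{a'}|\lesssim\lambda^2.$$
This is iii).

*3. The volumes of the bodies $V_\alpha$.* Let $\chi$ be a primitive of $\arctan$, and define on $\mathcal O$
$$\Phi(\mu):=\tfrac12\kappa^2|\mu|^2+\lambda^2\beta(\hat\mu)+\lambda^2\operatorname{tr}\chi(H(\mu)).$$
By the Daleckii–Krein formula [2, Sect. V.3], the second derivative of $\operatorname{tr}\chi(H(\mu))$ in the direction $\tau$, computed in an eigenbasis of $H(\mu)$, is
$$\sum_{i,j}\frac{\arctan x_i-\arctan x_j}{x_i-x_j}\,|H(\tau)_{ij}|^2.$$
For $x_i=x_j$ the quotient means $1/p_i^2$. Since $\sin(\arctan x_i-\arctan x_j)=(x_i-x_j)/(p_ip_j)$, each quotient is at least $1/(p_ip_j)$. Consequently
$$\langle\nabla^2\Phi(\mu)\tau,\tau\rangle\ge\lambda^2\|\tau\|_\mu^2.$$
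In particular, $\nabla\Phi$ is injective on the convex set $\mathcal O$.

Let $g_\alpha$ be the determinant of the quadratic form $\|\cdot\|^2_{\mu_\alpha}$. Up to a constant factor, $\operatorname{vol}\Omega_\alpha=g_\alpha^{-1/2}$ and $\operatorname{vol}V_\alpha=\lambda^{2\ell}g_\alpha^{1/2}$. With $Y:=\bigcup_\alpha(\mu_\alpha+\frac1{20}\Omega_\alpha)$, we obtain from (3.6)
$$\sum_\alpha\operatorname{vol}V_\alpha\lesssim\int_Y\det\nabla^2\Phi=\operatorname{vol}\nabla\Phi(Y).$$

We now bound the three terms of $\nabla\Phi(\mu)$ for $\mu\in\mu_\alpha+\frac1{20}\Omega_\alpha$.

* The first lies in $\kappa^2\mu_0+O(1)V$, by i) and iv).
* The second equals $-c$, with $c\in C$ and $\langle\hat\mu,c\rangle=\vartheta\lambda^2$. By i),
$$\langle\mu_0+\lambda^2e,c\rangle\lesssim\langle\mu_\alpha+\lambda^2e,c\rangle\le\kappa^2\langle\hat\mu_\alpha,c\rangle\lesssim\kappa^2\langle\hat\mu,c\rangle\lesssim\kappa^2\lambda^2.$$
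Thus $c\in O(1)\kappa^2\Gamma\subseteq O(1)V$.
* The third is a real linear combination of the vectors $\omega(k^i,k^j)$, with coefficients bounded by $\pi/2$. It lies in $O(1)V$ by iii).

Hence $\nabla\Phi(Y)$ lies in a translate of $O(1)V$, and
$$\sum_\alpha\operatorname{vol}V_\alpha\lesssim\operatorname{vol}V. \tag{3.7}$$

*4. Splitting the endpoints.* Fix a group $\alpha$. The set $\{(z,\mu_\alpha Q):(z,Q)\in\mathcal G\}$ is monotone. By Minty's theorem [16], applied to a maximal monotone extension, there is a monotone nonexpansive map $f:\mathbb R^n\to\mathbb R^n$ with $f(z+\mu_\alpha Q)=\mu_\alpha Q$ for $(z,Q)\in\mathcal G$. For $w=z+\mu_\alpha Q$ and $w'=z'+\mu_\alpha Q'$ we have
$$D(w,w')=\langle\mu_\alpha,(Q-Q')(z-z')\rangle+|\mu_\alpha(Q-Q')|^2. \tag{3.8}$$

For a chord $a$ of the group, $|\mu_\alpha R_a|\lesssim\lambda'$. Since $R_ad_a\in C$ and $\eta\le\lambda'$, we also have
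$$\langle\mu_\alpha,R_ad_a\rangle\lesssim\langle\mu_a+\lambda'^2e,R_ad_a\rangle\lesssim\lambda'^2.$$
So each chord gives a pair of points $w$ with $D\lesssim\lambda'^2$. By i), ii) and iv) for the original cell, all these points lie in a translate of $O(1)U$.

Apply Lemma 2, with $\varepsilon$ a large constant multiple of $\lambda'^2$ and with $U$ replaced by a large constant multiple. It splits the group into classes with bodies $U_{\alpha j}\supseteq\lambda'B$ such that $\sum_j\operatorname{vol}U_{\alpha j}\lesssim\operatorname{vol}U$. Both terms in (3.8) are nonnegative, so each class satisfies ii) at scale $\lambda'$. It is therefore a cell, with data $\mu_\alpha$, $U_{\alpha j}$, $V_\alpha$. The bound on the total weight follows from (3.7). □

**Proof of Theorem 1.** Fix an integer $J\ge2\ell/\theta$ and put $\kappa:=\eta^{-1/J}$. The set of all chords is a cell of scale $1$, with $\mu_0=0$, $U=B$ and $V=O(1)\kappa^2B$. Applying Lemma 3 $J$ times, we obtain a partition into cells of scale $\eta$, with total weight $O(\kappa^{2\ell})=O(\eta^{-\theta})$. The constants now depend on $J$ as well. It remains to cover the part of $\Lambda_\eta$ arising from one such cell by $O(\eta^{-n-\ell}\operatorname{vol}U\operatorname{vol}V)$ balls.

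By i) and ii), the pair $(\mu_a,\mu_aQ_a)$ varies by $O(\eta)$ in the cell. Let
$$U_0:=\operatorname{cl}\operatorname{conv}\{\pm d_a:\ a\text{ in the cell}\}+\eta B\subseteq O(1)U.$$
By a packing argument, the points $z_a$ are covered by $O(\operatorname{vol}U/\operatorname{vol}U_0)$ sets $z_{a_0}+U_0$, where $a_0$ is a chord of the cell.

By iii), iv) and (3.3),
$$2R_ad_{a'}=b(k_a,k_{a'})+\omega(k_a,k_{a'})\in O(1)V.$$
Hence $R_aU_0\subseteq O(1)V$. If $z_a\in z_{a_0}+U_0$, a second use of (3.3) gives
$$(Q_a-Q_{a_0})d_a=b(\xi_a-\xi_{a_0},k_a)-R_a(z_a-z_{a_0})\in O(1)V.$$
By i), the vectors $c$ in the definition of $\Lambda_\eta$ belong to $O(1)\Gamma\subseteq O(1)V$. Thus, for these chords, $(td_a,\,t(Q_ad_a+c))$ belongs to
$$\{(d,\,Q_{a_0}d+v):\ d\in U_0,\ v\in O(1)V\}.$$
Since $U_0$ and $V$ contain $\eta B$, this set is covered by $O(\eta^{-n-\ell}\operatorname{vol}U_0\operatorname{vol}V)$ balls of radius $\eta$. Multiplying by the number of chords $a_0$ completes the proof. □

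For $r\ge1$, $\eta\ge0$ and $\delta>0$, let $\mathcal E_r(\eta,\delta)$ be the set of matrices $A$ with $|A|\le r$ for which there exist $(y,Q),(x,Q')\in\mathcal G$, $\mu\in\Delta$ and $c\in C$ such that
$$\begin{cases}|x-y|\ge\delta,\qquad|\mu(Q-A)|\le\eta^2,\qquad|\mu(Q'-A)|\le\eta^2,\\ \langle\mu,c\rangle\le\eta^2,\qquad|(A-Q)(x-y)-c|\le\eta.\end{cases} \tag{3.9}$$

**Corollary 1.** For every $\theta>0$ and all $\eta,\delta\in\,]0,1]$,
$$\operatorname{vol}\big(\mathcal E_r(\eta,\delta)+\eta B\big)\lesssim\eta^{1-\theta}\delta^{-\ell},$$
with a constant independent of $\eta$ and $\delta$. In particular, $\mathcal E_r(0,\delta)$ has Hausdorff dimension at most $\ell n-1$.

**Proof.** We may suppose that $\eta/\delta$ is smaller than a fixed positive constant, since otherwise the estimate is trivial. Enlarge $\rho$ so that it bounds $\mu$ and $c$ in (3.9). Let $(\mu^j,p^j,d^j,v^j)$ be the centres of the balls given by Theorem 1.

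Let $A\in\mathcal E_r(\eta,\delta)+\eta B$. Take the data (3.9) of a matrix of $\mathcal E_r(\eta,\delta)$ within distance $\eta$ of $A$, and put $d:=x-y$. For $s,t\in[\frac12,1]$, the points
$$(s\mu,\ s\mu Q,\ td,\ t(Qd+c))$$
belong to $\Lambda_\eta$. Their first and third components fill a rectangle with sides $\gtrsim1$ and $\gtrsim\delta$. Hence these points meet $\gtrsim\delta/\eta^2$ of the balls. For each of these balls,
$$|\mu^j|\gtrsim1,\qquad|d^j|\gtrsim\delta,\qquad|\mu^jA-p^j|\lesssim\eta,\qquad|Ad^j-v^j|\lesssim\eta. \tag{3.10}$$

For fixed $j$, use orthonormal bases whose first vectors are parallel to $\mu^j$ and $d^j$. Then (3.10) determines the first row of $A$ up to $O(\eta)$, and the other $\ell-1$ entries of its first column up to $O(\eta/\delta)$. So the matrices with $|A|\le r+1$ satisfying (3.10) form a set of volume $O(\eta^n(\eta/\delta)^{\ell-1})$. Summing over $j$ and dividing by the multiplicity, we get the bound
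$$\frac{\eta^2}{\delta}\cdot\eta^{-n-\ell-\theta}\cdot\eta^n\Big(\frac\eta\delta\Big)^{\ell-1}=\eta^{1-\theta}\delta^{-\ell}.$$
The last assertion follows because $\mathcal E_r(0,\delta)\subseteq\mathcal E_r(\eta,\delta)$ for every $\eta$, and $\theta$ is arbitrary. □

## 4 The Minty and the Stampacchia solutions

From now on, $F:K\to\mathbb R^{\ell\times n}$ is continuous and $C$–monotone. For an integer $r\ge1$, put
$$K_r:=K\cap(r+1)B,\qquad M_r:=r+\max_{K_r}|F|,\qquad L_r:=\big(\max_{\mu\in\Delta}|\mu|+M_r+|e|\big)(M_r+1).$$
We only consider those $r$ for which $K_r\neq\emptyset$. The sets $\mathcal E_r(\eta,\delta)$ will refer to
$$\mathcal G_r:=\{(z,\,F(z)+u\nu^T):\ z\in K_r,\ \nu\in N_K(z),\ |\nu|\le L_r\}.$$
This set is compact and $C$–monotone. By compactness, each $\mathcal E_r(\eta,\delta)$ is compact and
$$\bigcap_{\eta>0}\mathcal E_r(\eta,\delta)=\mathcal E_r(0,\delta). \tag{4.1}$$

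The next proposition connects these sets with the solutions. Its proof lets the multiplier depend on the unknown, as in the method of multipliers [18].

**Proposition 2.** For each $r$ there is a constant $c_r$ with the following property. Let $|A|\le r$ and $\eta,\delta\in\,]0,1]$. Let $G_1,G_2:K\to\mathbb R^{\ell\times n}$ be continuous, with $|G_i-F_A|\le\eta^3$ on $K_r$. If $A\notin\mathcal E_r(c_r\eta,\delta)$, then for every $y\in\mathcal W(G_1)\cap rB$ there exists $x\in\mathcal P(G_2)$ with $|x-y|<\delta$.

**Proof.** Take $\mu\in\Delta$ such that $\nu:=-\mu G_1(y)\in N_K(y)$. Let $m(x)$ be the Euclidean projection of $\mu+\eta F_A(y)(x-y)$ onto $C^*$.

By the Hartman–Stampacchia theorem [10], the scalar Variational Inequality with the continuous operator $x\mapsto(m(x)+\eta^3e)G_2(x)$ has a solution $x$ on the compact convex set $K\cap(y+\delta B)$. Write $d:=x-y$ and $m:=m(x)$. Then
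$$(m+\eta^3e)G_2(x)+\nu'+td=0,\qquad\nu'\in N_K(x),\quad t\ge0,$$
with $t=0$ if $|d|<\delta$. In that case $x\in\mathcal P(G_2)$, as required.

Suppose that $|d|=\delta$. Since $\langle\nu',d\rangle\ge0$, we have $|\nu'|\le|\nu'+td|\le L_r$. Also $|\nu|\le L_r$. Moreover,
$$\mu F_A(y)+\nu=O(\eta^3),\qquad mF_A(x)+\nu'+td=O(\eta^3). \tag{4.2}$$
By the characterization of the projection onto a cone, there is $c\in C$ with $\langle m,c\rangle=0$ and
$$F_A(y)d=\frac{m-\mu}{\eta}-c. \tag{4.3}$$
Subtract the relations (4.2), multiply by $d$ and use (4.3). This gives
$$\langle m,(F(x)-F(y))d\rangle+\frac{|m-\mu|^2}{\eta}+\langle\mu,c\rangle+\langle\nu',d\rangle+\langle-\nu,d\rangle+t|d|^2\lesssim\eta^3|d|.$$
All six terms are nonnegative. Therefore
$$|m-\mu|\lesssim\eta^2,\qquad\langle\mu,c\rangle\lesssim\eta^3,\qquad|\langle\nu,d\rangle|\lesssim\eta^3,\qquad t|d|\lesssim\eta^3.$$

Put $Q:=F(y)+u\nu^T$ and $Q':=F(x)+u\nu'^T$. Then $(y,Q),(x,Q')\in\mathcal G_r$. By (4.2), $\mu(Q-A)$ and $\mu(Q'-A)$ are $O(\eta^2)$. By (4.3), $(A-Q)d-c=O(\eta)$. Thus $A\in\mathcal E_r(c_r\eta,\delta)$ for a suitable $c_r$, contrary to the assumption. □

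**Theorem 2.** Let $F$ be continuous and $C$–monotone, and let $\mathcal E$ be the set of matrices $A$ for which $F_A$ is not regular.

1. The set $\mathcal E$ is a countable union of compact sets and has Hausdorff dimension at most $\ell n-1$. In particular, it has measure zero and is of the first category.

2. If $A\notin\mathcal E$, then
$$\operatorname{cl}\mathcal P(F_A)=\operatorname{cl}\mathcal S(F_A)=\operatorname{cl}\mathcal M(F_A)=\mathcal W(F_A).$$

3. If $A\notin\mathcal E$ and $F$ is paramonotone, then
$$\mathcal M(F_A)=\operatorname{cl}\mathcal S(F_A)=\mathcal W(F_A).$$

**Proof.** *1.* By Corollary 1, it suffices to show that
$$\mathcal E=\bigcup_{r}\bigcup_{j\ge1}\mathcal E_r(0,1/j). \tag{4.4}$$

Let $\mu,x,y$ violate the regularity of $F_A$. Put
$$\nu:=-\mu F_A(y),\qquad\nu':=-\mu F_A(x),\qquad c:=F_A(y)(y-x)\in C.$$
Then $0\le\langle\mu,c\rangle=\langle\nu,x-y\rangle\le0$. So (3.9) holds with $\eta=0$, $Q=F(y)+u\nu^T$ and $Q'=F(x)+u\nu'^T$, for large $r$ and small $\delta$.

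Conversely, suppose that (3.9) holds with $\eta=0$, where $Q=F(y)+u\nu^T$ and $Q'=F(x)+u\nu'^T$ come from $\mathcal G_r$. Then $x$ and $y$ solve $VI(\mu F_A)$. Moreover, with $d=x-y$,
$$0=\langle\mu,(Q'-Q)d\rangle=\langle\mu,(F(x)-F(y))d\rangle+\langle\nu',d\rangle+\langle-\nu,d\rangle.$$
The three terms are nonnegative, so $\langle\nu,d\rangle=0$. Hence $F_A(y)(y-x)=(A-Q)d\in C$, and $F_A$ is not regular.

*2.* Let $y\in\mathcal W(F_A)$, $\delta\in\,]0,1]$ and $r\ge\max\{1,|A|,|y|\}$. By (4.1) and (4.4), $A\notin\mathcal E_r(c_r\eta,\delta)$ for small $\eta$. Proposition 2, with $G_1=G_2=F_A$, gives a point of $\mathcal P(F_A)$ within distance $\delta$ of $y$. The assertion follows from Proposition 1.

*3.* It remains to prove that $\mathcal W(F_A)\subseteq\mathcal M(F_A)$. Let $y$ solve $VI(\mu F_A)$, with $\mu\in\Delta$, and suppose that $F_A(x)(y-x)\in C\setminus\{0\}$ for some $x\in K$. Then $x\ne y$, and (2.1) gives $F_A(y)(y-x)\in C$.

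Multiply (2.1) by $\mu$. The left side is nonpositive and both terms on the right are nonnegative, so all three vanish. Paramonotonicity gives $\mu F_A(x)=\mu F_A(y)$. Hence
$$\langle\mu F_A(x),z-x\rangle=\langle\mu F_A(y),z-y\rangle\ge0,\quad\forall z\in K.$$
So $x$ also solves $VI(\mu F_A)$, which contradicts regularity. □

**Theorem 3.** Let $F$ be continuous and $C$–monotone. For almost every $A$, the following holds for all $\gamma\in\,]0,1/(3\ell)[$.

1. For every $r$ there is $\varepsilon_0>0$ with this property. If $0<\varepsilon\le\varepsilon_0$ and $G_1,G_2$ are continuous operators with $|G_i-F_A|\le\varepsilon$ on $K_r$, then
$$\mathcal W(G_1)\cap rB\subseteq\mathcal P(G_2)+\varepsilon^\gamma B.$$

2. Suppose that $K$ is compact. Let $\varepsilon>0$ be small enough, and let $G$ be continuous with $|G-F_A|\le\varepsilon$ on $K$. Then each of $\mathcal P(G)$, $\mathcal S(G)$, $\mathcal W(G)$ is within Hausdorff distance $\varepsilon^\gamma$ of each of the four solution sets of $F_A$. If $G$ is $C$–monotone, the same holds for $\mathcal M(G)$.

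**Proof.** Fix $r$ and a rational $\gamma'\in\,]0,1/(3\ell)[$, and put $\varepsilon_j:=2^{-j}$. By Corollary 1, for large $j$,
$$\operatorname{vol}\mathcal E_r\big(c_r\varepsilon_j^{1/3},\varepsilon_j^{\gamma'}\big)\lesssim\varepsilon_j^{(1-\theta)/3-\ell\gamma'}.$$
The right side is summable if $\theta$ is small. By the Borel–Cantelli lemma, almost every $A$ belongs to only finitely many of these sets, simultaneously for all $r$ and $\gamma'$.

Fix such an $A$. Choose $\gamma'>\gamma$. We first take $r\ge|A|$. For small $\varepsilon$, choose $j$ with $\varepsilon_{j+1}<\varepsilon\le\varepsilon_j$. Proposition 2, with $\eta=\varepsilon_j^{1/3}$, gives the inclusion in 1 with radius
$$\varepsilon_j^{\gamma'}\le(2\varepsilon)^{\gamma'}\le\varepsilon^\gamma.$$
The proof of Proposition 2 uses the bounds on $G_1,G_2$ only on $K\cap(y+B)$, so the conclusion also holds for the smaller values of $r$.

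For 2, take $K\subseteq rB$ and apply 1 to the pairs $(G,F_A)$ and $(F_A,G)$. The conclusion follows from Proposition 1; the sets are nonempty by [10]. □

**Remark 1.** Assertions 2 and 3 of Theorem 2 remain true if $VVI$ and $MVVI$ are defined by any convex cone whose closure is $C$. Indeed, the new solution sets contain the old ones and are contained in $\mathcal W(F_A)$.

**Remark 2.** We do not claim that the exponent $1/(3\ell)$ is optimal. The following examples show that the form of Theorem 2 cannot be improved.

**Example 1** (the closure is needed). Take the data of Giannessi's example [8, 15]: $K=[-1,0]$, $C=\mathbb R^2_+$ and $F(x)=(1,2x)^T$. For every $A=(a_1,a_2)^T$ with $a_1<1$ and $-2<a_2<0$, an inspection of the signs gives
$$\mathcal S(F_A)=[-1,a_2/2[\,,\qquad\mathcal M(F_A)=[-1,a_2/2].$$
Thus the exact equivalence fails on an open set of matrices.

**Example 2** (an exceptional set is needed). Let $K=[-1,0]\times[-\frac12,\frac12]$ and $C=\mathbb R^2_+$. Let $F$ be the Jacobian of $(x_1,\ x_1^2(1+x_2^2))$. Both functions are convex on the strip $x_2^2<1/3$, so $F$ is paramonotone [12].

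For $y=(0,y_2)\in K$, the second component of $F(x)(y-x)$ is $-2x_1^2(1+2x_2^2-x_2y_2)$. It is negative unless $x_1=0$, in which case both components vanish. So $y\in\mathcal M(F)$.

The choice $x=(-1,y_2)$ shows that these points do not solve $VVI$. The choice $x=(y_1,0)$ excludes the points with $y_1<0$ and $y_2\ne0$. Hence $\operatorname{cl}\mathcal S(F)$ lies on the axis $x_2=0$, whereas $\mathcal M(F)$ contains $\{0\}\times[-\frac12,\frac12]$.

**Example 3** (the dimension is sharp). Let $\ell\ge2$, $F=0$ and $K=[0,1]\times\{0\}^{n-1}$. If the first column of $A$ is a nonzero boundary point of $C$, then
$$\mathcal W(F_A)=K,\qquad\mathcal S(F_A)=\mathcal M(F_A)=\{(1,0,\dots,0)\}.$$
These matrices form a set of dimension $\ell n-1$.

**Example 4** (paramonotonicity is needed in assertion 3). Let $K=\mathbb R^2$ and $C=\mathbb R^2_+$, and let $F$ have rows $F_1(x)=(-x_2,x_1)$ and $F_2(x)=0$. Take any $A$ whose second row $A_2$ is nonzero. The point $y$ with $F_1(y)=A_1$ belongs to $\mathcal W(F_A)$. It does not belong to $\mathcal M(F_A)$, because $F_A(x)(y-x)=(0,|A_2|^2)$ for $x=y+A_2$.

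## 5 A gap function and optimality conditions

A *gap function* for $MVVI$ is a nonnegative function on $K$ whose zeros are exactly the solutions. Consider
$$\psi_A(y):=\min_{\mu\in\Delta}\ \sup_{x\in K}\ \langle\mu,F_A(x)(y-x)\rangle.$$
Up to the normalization of $\mu$, this is the function of [15] in the absence of explicit constraints. For generic paramonotone problems, the concavity of $x\mapsto F_A(x)(y-x)$ and the regularity assumption on the operator made in [15] can both be dropped.

**Corollary 2.** Let $F$ be continuous and paramonotone, and let $A\notin\mathcal E$.

1. If $K$ is compact, then $\psi_A$ is a gap function for $MVVI$ with operator $F_A$.

2. Let $K=\{x:g(x)\ge0\}$, where $g:\mathbb R^n\to\mathbb R^m$ has differentiable concave components and $g(\bar x)>0$ for some $\bar x$. Then $y\in K$ belongs to $\mathcal M(F_A)$ if and only if there exist $\mu\in\Delta$ and $\lambda\in\mathbb R^m_+$ such that
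$$\mu F_A(y)-\lambda\nabla g(y)=0,\qquad\langle\lambda,g(y)\rangle=0.$$

**Proof.** Taking $x=y$ shows that $\psi_A\ge0$. By the scalar Minty lemma, $\psi_A(y)=0$ iff $y\in\mathcal W(F_A)$. Under Slater's condition, the system in 2 also describes $\mathcal W(F_A)$. Both assertions follow from Theorem 2. □

Finally, let $\phi$ be continuously differentiable and $C$–convex on an open convex set containing $K$. This means that $\langle\mu,\phi\rangle$ is convex for every $\mu\in C^*$. The Jacobian $F:=\nabla\phi$ is then paramonotone [12]. Put $\phi_A(x):=\phi(x)-Ax$. A point $y\in K$ is a *$C$–minimum point* of $\phi_A$ iff $\phi_A(y)-\phi_A(x)\notin C\setminus\{0\}$ for all $x\in K$.

**Corollary 3.** If $A\notin\mathcal E$, the set of $C$–minimum points of $\phi_A$ on $K$ equals
$$\mathcal M(F_A)=\operatorname{cl}\mathcal S(F_A)=\operatorname{cl}\mathcal P(F_A).$$

**Proof.** Every $C$–minimum point belongs to $\mathcal W(F_A)$, by separation. Conversely, let $y$ solve $VI(\mu F_A)$ with $\mu\in\Delta$, and suppose that $\phi_A(y)-\phi_A(x)\in C\setminus\{0\}$ for some $x\in K$. Then $x\ne y$, and both points minimize $\langle\mu,\phi_A\rangle$ on $K$, so both solve $VI(\mu F_A)$. By $C$–convexity,
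$$F_A(y)(y-x)\in\phi_A(y)-\phi_A(x)+C\subseteq C,$$
which contradicts regularity. Hence the $C$–minimum points form the set $\mathcal W(F_A)$, and Theorem 2 applies. □
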